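# Extension of $C(K)$-valued multipliers: Tsirelson's space and the subspaces of $c_0$

Claude

*Autonomous unpublished manuscript*

Every operator from a subspace of Tsirelson's space into a space $C(K)$ is shown to extend to every separable superspace (over the real field). Hence there is an infinite-dimensional reflexive space which embeds in $C[0,1]$ in only one way, up to automorphisms. In the other direction, a separable space with no $\ell_1$ spreading model has this extension property only if it embeds in $c_0$. For such spaces this is a converse to a theorem of Lindenstrauss and Pełczyński. The results are applied to the representation of operator-valued Lagrange multipliers by continuous families of measures.

## 1. The extension problem for multipliers

Let $J=[0,1]$, and let $f$ and $h$ be differentiable maps into $C(J)$. Craven [5] showed, under a regularity hypothesis, that if $f$ is stationary at $a$ subject to $h=0$, then $f'(a)=M\circ h'(a)$ for an operator $M$ defined on the range $E$ of $h'(a)$. In his application $E=C(J)$, and $M$ is given by a weak\*-continuous family of measures. When $E$ is a proper subspace, such a family exists exactly when $M$ extends to $C(J)$. Since $C(J)$ contains every separable Banach space, this leads to the following property.

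Throughout, spaces are real, subspaces are closed, and $K$ is compact Hausdorff. The dual unit ball $B_{E^*}$ carries its weak\* topology.

**DEFINITION 1.** A separable Banach space $E$ has *property* (U) if, for every separable Banach space $Z\supset E$, every operator $E\to C(J)$ extends to an operator $Z\to C(J)$.

This is an isomorphic invariant. By Milutin's theorem $C(J)$ may be replaced by $C(B_{E^*})$. Property (U) then gives extensions into every $C(K)$, because each operator $E\to C(K)$ factors through the inclusion $E\to C(B_{E^*})$. Kalton [10] proved that (U) is equivalent to uniqueness of position: any two isomorphic embeddings of $E$ in $C(J)$ differ by an automorphism of $C(J)$.

Subspaces of $c_0$ have (U), by Lindenstrauss and Pełczyński [11] together with Sobczyk's theorem. Kalton added $\ell_1$, its weak\*-closed subspaces, and $c_0(\ell_1)$ [9, 10]. Johnson and Zippin [7, Problem 4.2] asked whether $C(K)$-valued operators always extend from reflexive subspaces. Speegle [12] showed that the almost isometric form of (U) fails for infinite-dimensional uniformly smooth spaces. Kalton [10] showed that (U) itself fails for $\ell_p$, $1<p<\infty$. To my knowledge, every previously known infinite-dimensional space with (U) contains $c_0$ or $\ell_1$.

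Theorem 1 shows that Tsirelson's space, which is reflexive, has (U), as do all its subspaces. Theorem 2 shows that, among separable spaces with no $\ell_1$ spreading model, (U) characterizes the subspaces of $c_0$. The remaining spaces with (U) are not classified here.

**LEMMA 1** (compare [13] and [7, Lemma 2.1]). *Let $E\subset Z$. Let $\sigma:B_{E^*}\to\lambda B_{Z^*}$ be weak\*-continuous, with $\|\sigma(y)|_E-y\|\le\frac12$ for all $y$. Then each operator $A:E\to C(K)$ has an extension to $Z$ of norm at most $2\lambda\|A\|$.*

**Proof.** For $\|A\|=1$, put $(A_1z)(k)=\sigma(A^*\delta_k)(z)$. Then $A_1$ maps $Z$ into $C(K)$, with $\|A_1\|\le\lambda$ and $\|A-A_1|_E\|\le\frac12$. Repeat with $A-A_1|_E$, and sum the resulting series. ∎

## 2. Tsirelson's space

For an interval $G$ of integers, $Gx$ denotes the restriction of the sequence $x$ to $G$. Inequalities such as $m<x_1<\dots<x_N$ refer to the supports of finitely supported sequences. Zero vectors are allowed in such a chain, and are ignored.

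Tsirelson's space $T$, in the form of [6], is the completion of the finitely supported sequences under the norm satisfying

$$\|x\|=\max\Big\{\|x\|_\infty,\ \tfrac12\sup\sum_{i=1}^N\|H_ix\|\Big\}.\tag{1}$$

The supremum is over all $N$ and all intervals $N\le H_1<\dots<H_N$. The space is reflexive, and its unit vectors form a 1-unconditional basis. By (1),

$$\sum_{i=1}^N\|x_i\|\le2\Big\|\sum_{i=1}^N x_i\Big\|,\qquad \Big\|\sum_{i=1}^N u_i\Big\|\le2\max_i\|u_i\|\tag{2}$$

whenever $N\le x_1<\dots<x_N$ in $T$ and $N\le u_1<\dots<u_N$ in $T^*$.

Fix a separable space $Z\supset T$. A functional on $T$ will be extended to $Z$ one block of coordinates at a time. Each partial extension is dominated by a seminorm which records the room left for later blocks. For $\ell_1$, Kalton [9] exploited the additivity of the norm on successive blocks. In $T$ a factor 2 is lost at each use of (2), and Lemma 4 shows that these losses can be afforded.

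**DEFINITION 2.** A *list* is a finite sequence $s$ of numbers in $(0,1]$. Write $(t,s)$ for $s$ preceded by $t$. For $z\in Z$, define $p_\emptyset(z)=4\|z\|$ and

$$p_{(t,s)}(z)=\inf_N\ \sup_m\ \inf\Big\{p_s\Big(z+\sum_{i=1}^Nx_i\Big)-t\sum_{i=1}^N\|x_i\|\ :\ x_i\in T,\ m<x_1<\dots<x_N\Big\}.$$

**LEMMA 2.** (i) *Each $p_s$ is a seminorm, and $p_{(t,s)}\le p_s\le4\|\cdot\|$.*

(ii) *Let $s'$ consist of $q$ copies of $t/2$ followed by $s$. Let $F\subset Z$ be finite-dimensional, and let $\varepsilon>0$. Then there is an $m$ such that*

$$p_{(t,s)}(z)+t\|x\|\le p_{s'}(z+x)+\varepsilon\|z\|\qquad(z\in F,\ x\in T,\ x>m).$$

**Proof.** Allow the value $-\infty$ for the moment. Taking all $x_i=0$ gives $p_{(t,s)}\le p_s$.

Suppose $p_{(t,s)}(z)<a$. For some $N$, the inner infimum is less than $a$ for every $m$. Taking $m\ge N$ and using (2), we find vectors $y$, supported arbitrarily far out, with $p_s(z+y)<a+2t\|y\|$. By repetition, if $p_{(t_1,\dots,t_r,s)}(z)<a$, then for every $m$ there are $m<y_1<\dots<y_r$ with

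$$p_s\Big(z+\sum y_i\Big)<a+2\sum t_i\|y_i\|.\tag{3}$$

Take $s=\emptyset$ and $m=r$. By (2), the right side of (3) is at most $a+4\|\sum y_i\|$, so $a>-4\|z\|$. Thus every $p_s$ is finite, and $p_s(0)=0$.

Absolute homogeneity follows by scaling the $x_i$. For subadditivity, use induction on the length of the list. Let $p_{(t,s)}(z)<a$ and $p_{(t,s)}(z')<a'$, with corresponding integers $N$ and $N'$. Given $m$, choose $N$ vectors beyond $m$ for $z$, and then $N'$ vectors beyond those for $z'$. Together they show that $p_{(t,s)}(z+z')\le a+a'$. This proves (i).

For (ii), first fix $z$ and $\delta>0$. Choose $m$ so that the inner infimum in Definition 2, with $N=q+1$, exceeds $p_{(t,s)}(z)-\delta$. Let $x>m$ and $a>p_{s'}(z+x)$. By (3) there are $y_1<\dots<y_q$, beyond both $m$ and $x$, with

$$a>p_s\Big(z+x+\sum y_i\Big)-t\sum\|y_i\|\ge p_{(t,s)}(z)-\delta+t\|x\|.$$

Apply this to each point of a finite $\delta$-net in the unit sphere of $F$, with $\delta=\varepsilon/9$. The seminorms are 4-Lipschitz, so (ii) holds on that sphere. Homogeneity and continuity give it on all of $F$. ∎

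**LEMMA 3.** *Let $t,s,s',F,\varepsilon$ be as in Lemma 2, and let $n\ge0$. Then every sufficiently large $m$ has the following property. Suppose that $\phi\in Z^*$, $\phi\le p_{(t,s)}$, and $\phi|_T$ is supported in $[1,n]$. Suppose that $u\in T^*$, $u>m$, and $\|u\|\le t$. Then there is a linear functional $\phi'\le p_{s'}$ such that*

$$\|(\phi'-\phi)|_F\|\le\varepsilon,\qquad\|(\phi'-\phi)|_T-u\|\le\varepsilon,$$

*and $\phi'|_T-u$ is supported in $[1,m]$.*

**Proof.** Take an integer $R\ge16/\varepsilon$, and put $n_0=\max(n,R)$. For $i=1,\dots,R$, let $F^i=F+[1,n_{i-1}]T$, and let $n_i>n_{i-1}$ be given by Lemma 2(ii) for $F^i$ and $\varepsilon/2$. Let $m\ge n_R$.

Given $\phi$ and $u$, define

$$\rho_i(w)=\inf\big\{p_{s'}(w+z+x)+\tfrac\varepsilon2\|z\|-\phi(z)-u(x)\ :\ z\in F^i,\ x\in T,\ x>n_i\big\}.$$

By Lemma 2(ii), $\rho_i(w)\ge-p_{s'}(w)$. So $\rho_i$ is a finite sublinear functional on $Z$. Choose a linear $\phi_i\le\rho_i$. Then $\phi_i\le p_{s'}$. Substituting $w=-z$ and $w=-x$ gives

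$$\|(\phi_i-\phi)|_{F^i}\|\le\varepsilon/2,\qquad \phi_i(x)=u(x)\quad(x>n_i).$$

Hence $(\phi_i-\phi)|_T-u=a_i+b_i$, where $a_i$ is supported in $[1,n_{i-1}]$ with $\|a_i\|\le\varepsilon/2$, and $b_i$ is the restriction of $\phi_i|_T$ to $(n_{i-1},n_i]$. Since $\|b_i\|\le4$, (2) gives $\|\sum b_i\|\le8$. As $8/R\le\varepsilon/2$, the average $\phi'=R^{-1}\sum\phi_i$ has the required properties. ∎

The lists will be managed by the following procedure. Given integers $0=m_0<m_1<\cdots$, put

$$I_j=(m_j,m_{j+1}]\quad(j\ge0),\qquad N_j=m_{j-1}+1,\quad q_j=3\cdot2^jN_j\quad(j\ge1).$$

The *stages* $j$ run either through the odd positive integers or through the even ones. At each stage a functional $u_j\in B_{T^*}$, supported in $I_j$, is given. Begin with the list $(1)$. At stage $j$:

- find the first entry $t$ of the current list with $t\ge\|u_j\|$, and say that the stage *uses* $t$;
- delete the entries before it, and replace it by $q_j$ copies of $t/2$;
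- if there is no such entry, *halt*.

All lists so obtained are nondecreasing and consist of powers of $\frac12$. The next lemma is proved by the familiar technique of rapidly increasing averages.

**LEMMA 4.** *If the procedure halts at stage $k$, then $u=\sum_{j\le k}u_j$, summed over the stages, has norm at least $\frac1{12}$.*

**Proof.** Let $\|x\|_N$ be the supremum of $\sum_{i=1}^N\|G_ix\|$ over all intervals $G_1<\dots<G_N$, with no restriction on their position. Put $C_j=\prod_{i\ge j}(1+2^{-i})$, so that $1<C_j<3$.

*Claim.* Let $j<j'\le k$ be stages. Suppose that $j$ uses $t$, and that either $j'=k$ or $j'$ uses an entry at least $t$. Then there is an $x$, supported in $\bigcup_{j<i\le j'}I_i$, with

$$u(x)\ge t/4,\qquad\|x\|_{N_j}\le C_j.$$

The first stage uses 1, so the claim gives the lemma.

We prove the claim by induction on $j'-j$. We may assume that $j'$ is the first stage after $j$ of the kind described.

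If $\|u_{j'}\|>t/2$, take $x$ supported in $I_{j'}$ with $\|x\|=\frac12$ and $u_{j'}(x)=\frac12\|u_{j'}\|$. Since $N_j\le\min I_{j'}$, (1) gives $\|x\|_{N_j}\le1$.

Otherwise the list just before stage $j'$ has no entry $t/2$. An entry $t/2$ can be deleted only by a stage using an entry at least $t$, and no such stage lies strictly between $j$ and $j'$. So all $q=q_j$ copies of $t/2$ made at stage $j$ have been used, at stages

$$j<j_1<\dots<j_q<j_{q+1}:=j'.$$

The induction hypothesis for the pairs $(j_l,j_{l+1})$ gives $x_1<\dots<x_q$ with

$$u(x_l)\ge t/8,\qquad \|x_l\|_{N_{j_l}}\le C:=C_{j+1}.$$

Put $w=\sum x_l$ and $x=2w/q$. Then $u(x)\ge t/4$.

Let $G$ be an interval meeting the supports of exactly $r$ of the $x_l$. We show that

$$\|Gw\|\le\tfrac12C(r+2).\tag{4}$$

Certainly $\|Gw\|_\infty\le C$. Let $N\le H_1<\dots<H_N$, and let $l_0$ be the least $l$ for which some $H_iGx_l\ne0$. Then

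$$N\le\max\operatorname{supp}x_{l_0}\le m_{j_{l_0+1}+1}.$$

If $l\ge l_0+2$, then $j_l\ge j_{l_0+1}+2$, because the stages have the same parity. Thus $N\le N_{j_l}$, and $\sum_i\|H_iGx_l\|\le C$. For $l=l_0$ and $l=l_0+1$, the same sum is at most $2\|x_l\|\le2C$, by (1). So $\sum_i\|H_iGw\|\le C(r+2)$, and (4) follows from (1).

Now take $N_j$ successive intervals. Their numbers $r$ have sum at most $q+N_j$. By (4),

$$\|x\|_{N_j}\le C(1+3N_j/q)=C_{j+1}(1+2^{-j})=C_j.\qquad∎$$

To pass to subspaces, we use a theorem of Casazza, Johnson and Tzafriri ([3]; see [4, Chapter II]). There is a constant $\kappa$ such that, for finitely many intervals $G_1<G_2<\cdots$ and vectors $v_j,w_j\in T$ supported in $G_j$,

$$\|v_j\|\le\|w_j\|\ \text{ for all } j\quad\Longrightarrow\quad\Big\|\sum v_j\Big\|\le\kappa\Big\|\sum w_j\Big\|.\tag{5}$$

The same holds for $v_j,w_j\in T^*$. Indeed, given $x\in T$, choose $x_j$ supported in $G_j$ with $\|x_j\|=\|G_jx\|$ and $w_j(x_j)=\|w_j\|\|x_j\|$. Then

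$$\sum v_j(x)\le\sum w_j(x_j)\le\kappa\Big\|\sum w_j\Big\|\,\|x\|.$$

The next proof is a variant of the blocking arguments of [7].

**LEMMA 5.** *If $E$ is a subspace of $T$, then each operator $A:E\to C(K)$ has an extension to $T$ of norm at most $(4\kappa+1)\|A\|$.*

**Proof.** Let $Q:T^*\to E^*$ be restriction, and let $P_nw=[1,n]w$. Choose decreasing $\varepsilon_j>0$, $j\ge1$, with sum $\frac1{10}$.

The functions $(w,e)\mapsto(P_nw)(e)$ are continuous on the weakly compact set $B_{E^\perp}\times B_E$. They are uniformly bounded and tend pointwise to zero, so they are weakly null in the space of continuous functions. By Mazur's theorem there are integers $0=k_0<k_1<\cdots$ and convex combinations $R_j$ of the $P_n$, $k_{j-1}<n\le k_j$, with $\|QR_j|_{E^\perp}\|\le\varepsilon_{j+1}$.

Put $R_0=0$, $k_{-1}=0$ and $\Delta_j=R_j-R_{j-1}$. The operator $\Delta_j$ is diagonal and nonnegative, and is supported in $(k_{j-2},k_j]$. Also $\sum_j\Delta_jw=w$ for $w\in T^*$, and $\|Q\Delta_j|_{E^\perp}\|\le2\varepsilon_j$.

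Fix $j$. Say that $v\in\Delta_jT^*$ *suits* $y\in B_{E^*}$ if

$$\|v\|<\|\Delta_jw\|+\varepsilon_j,\qquad\|Qv-Q\Delta_jw\|<5\varepsilon_j$$

for every $w\in B_{T^*}$ with $Qw=y$. The vectors which suit $y$ form a convex set. This set contains $\Delta_jw_0$, where $w_0$ minimizes $\|\Delta_jw\|$ among those $w$. For fixed $v$, the points $y$ which $v$ does not suit form the image under $Q$ of a weak\*-compact set, hence a closed set. A partition of unity therefore gives a continuous map $v_j$ on $B_{E^*}$ such that $v_j(y)$ suits $y$.

Fix $y$ and a corresponding $w$. Shorten each $v_j(y)$ by at most $\varepsilon_j$, and compare it with $\Delta_jw$ by (5), treating odd and even $j$ separately. This bounds the partial sums of $\sum v_j(y)$ by $2\kappa+\frac1{10}$. Each coordinate occurs in at most two terms, so the series defines a weak\*-continuous map $\sigma$ into $T^*$. Finally $\|Q\sigma(y)-y\|\le5\sum\varepsilon_j=\frac12$, and Lemma 1 applies. ∎

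**THEOREM 1.** *There is a constant $\lambda$ with the following property. If $E$ is a subspace of Tsirelson's space $T$, and $Z$ is a separable Banach space containing $E$, then every operator $A:E\to C(K)$ has an extension to $Z$ of norm at most $\lambda\|A\|$. In particular, every subspace of $T$ has property* (U).

**Proof.** First let $E=T$. Choose increasing finite-dimensional subspaces $F_j$ with dense union in $Z$. Choose $\varepsilon_j>0$, $j\ge0$, with sum $\frac1{100}$.

Define the $m_j$ inductively, starting from $m_0=0$. Once $m_0,\dots,m_{j-1}$ are known, so are $q_1,\dots,q_j$. Only finitely many lists can occur just before stage $j$, whatever the earlier functionals were. Choose $m_j>m_{j-1}$ so that Lemma 3 holds for every nonempty final segment $(t,s)$ of each of these lists, with

$$q=q_j,\qquad F=F_j,\qquad\varepsilon=\varepsilon_j,\qquad n=m_{j-1}.$$

For $j\ge0$, let $D_j$ be a finite subset of the unit ball of $I_jT^*$ whose open $\varepsilon_j$-neighbourhood covers that ball. Let $D=\prod_{j\ge0}D_j$, a compact space.

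For $u=(u_j)\in D$, run the procedure on the odd stages and, separately, on the even stages. Put $\phi_{-1}=\phi_0=0$. If the procedure to which $j$ belongs has halted at or before $j$, put $\phi_j=\phi_{j-2}$. Otherwise obtain $\phi_j$ from $\phi_{j-2}$ and $u_j$ by Lemma 3, making the choice depend only on $u_1,\dots,u_j$.

The hypotheses of Lemma 3 hold by induction. The functional $\phi_{j-2}|_T$ is supported in $[1,m_{j-1}]$. Moreover $\phi_{j-2}$ is dominated by the seminorm of the current list, and deleting initial entries of a list can only increase its seminorm.

In all cases $\|\phi_j\|\le4$ and $\|(\phi_j-\phi_{j-2})|_{F_j}\|\le\varepsilon_j$. Fix a norm-preserving extension $\tilde u_0\in Z^*$ of each $u_0\in D_0$. Then

$$\Phi(u)(z)=\tilde u_0(z)+\lim_j\,(\phi_{j-1}+\phi_j)(z)$$

exists for each $z\in Z$, uniformly in $u$. So $\Phi:D\to9B_{Z^*}$ is weak\*-continuous.

Now let $y\in T^*$ with $\|y\|\le\frac1{24}$, and suppose that

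$$\|u_j-I_jy\|\le\varepsilon_j\qquad(j\ge0).\tag{6}$$

By unconditionality, any finite sum of distinct $u_j$ has norm at most $\frac1{24}+\frac1{100}<\frac1{12}$. By Lemma 4, neither procedure halts. Adding the errors in Lemma 3 and in (6), and passing to the weak\* limit, gives

$$\|\Phi(u)|_T-y\|\le\tfrac2{100}<\tfrac1{48}.\tag{7}$$

By a partition of unity, choose probability measures $\nu_{j,y}$ on $D_j$ which depend continuously on $I_jy$ and are carried by points within $\varepsilon_j$ of $I_jy$. Let $\nu_y$ be their product. For $g\in C(D)$, the integral $\int g\,d\nu_y$ is weak\*-continuous in $y$. This is clear when $g$ depends on finitely many coordinates, and follows in general by uniform approximation. Hence

$$\sigma(y)=24\int_D\Phi\,d\nu_{y/24}\qquad(y\in B_{T^*})$$

is a weak\*-continuous map into $216B_{Z^*}$. By (7), $\|\sigma(y)|_T-y\|\le\frac12$. Lemma 1 proves the theorem for $E=T$, with constant 432.

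For a general subspace $E$, form the separable space

$$Z'=(Z\oplus_1T)/\{(e,-e):e\in E\}.$$

It contains isometric copies of $Z$ and $T$ which agree on $E$. Extend $A$ to $T$ by Lemma 5, then to $Z'$ by the case just proved, and restrict to $Z$. ∎

**REMARKS.** By the equivalence quoted from [10], any two embeddings in $C(J)$ of a given subspace of $T$ differ by an automorphism of $C(J)$.

Separability of $Z$ is needed. Every operator $\ell_\infty\to C(J)$ is weakly compact, hence completely continuous, so it cannot be an isomorphism on a copy of $T$.

## 3. Spaces with no $\ell_1$ spreading model

Call a bounded sequence $(x_n)$ *$\ell_1$-spreading* if there is a $\delta>0$ such that

$$\Big\|\sum_{i=1}^ka_ix_{n_i}\Big\|\ge\delta\sum_{i=1}^k|a_i|$$

for all scalars $a_i$ and all $k\le n_1<\dots<n_k$. A space *has no $\ell_1$ spreading model* if it contains no such sequence. This is so for $c_0$ and for every space of nontrivial type.

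A *weakly null tree* in $E$ is a family of unit vectors $e_\alpha$, indexed by the nonempty finite sequences of positive integers, such that each successor sequence $(e_{\alpha n})_n$ is weakly null. This includes the case $\alpha=\emptyset$. Write $\beta\preceq\alpha$ if $\beta$ is a nonempty initial segment of $\alpha$. A *branch* is the sequence of vectors indexed by the initial segments of one infinite sequence.

Two published results are needed.

**(R)** (Rosenthal; see [2].) A weakly null sequence with no $\ell_1$-spreading subsequence has a subsequence $(x_n)$ for which

$$\lim_{k\to\infty}\ \sup_{n_1<\dots<n_k}\ \max_{\pm}\ \frac1k\Big\|\sum_{i=1}^k\pm x_{n_i}\Big\|=0.\tag{8}$$

**(K)** (Kalton [8].) Let $E$ be separable and contain no copy of $\ell_1$. Suppose that, for some $C$, every weakly null tree in $E$ has a branch $C$-equivalent to the unit vector basis of $c_0$. Then $E$ is isomorphic to a subspace of $c_0$.

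The next proof forces a continuous family of measures to gain mass at successive limits. This idea goes back to Amir [1]. The closest earlier result is Kalton's theorem on $\ell_p$ [10].

**LEMMA 6.** *Let $E$ have property* (U). *There is a constant $\lambda$ such that every weakly null tree in $E$, none of whose successor sequences has an $\ell_1$-spreading subsequence, has a branch $(x_i)$ with*

$$\sum_i|y(x_i)|\le\lambda+1\qquad(y\in B_{E^*}).$$

**Proof.** Put $B=B_{E^*}$, and regard $E\subset C(B)\subset\ell_\infty(B)$. For each separable closed unital subalgebra $\mathcal A$ of $\ell_\infty(B)$ containing $E$, the inclusion $E\to C(B)$ extends to an operator $S:\mathcal A\to C(B)$. One bound $\|S\|\le\lambda$ can be achieved for all $\mathcal A$, because countably many such algebras lie in a single one.

Suppose that the conclusion fails for this $\lambda$ and some tree. Call $\alpha$ *terminal* if it is minimal with the property that

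$$\sum_{\beta\preceq\alpha}|y_\alpha(e_\beta)|>\lambda+1\quad\text{for some }y_\alpha\in B,\tag{9}$$

and fix such a $y_\alpha$. Every branch meets a terminal node. So the terminal nodes and their initial segments, including $\emptyset$, form a well-founded tree. It contains all the successors of each of its nonterminal nodes.

By recursion from the terminal nodes, choose for each nonterminal $\alpha$ in this tree a point $y_\alpha\in B$ and an infinite set $M_\alpha$ such that $y_{\alpha n}\to y_\alpha$ along $M_\alpha$. By (R), we may also require that $(e_{\alpha n})_{n\in M_\alpha}$ satisfies (8).

Split $M_\alpha$ into disjoint infinite sets $M_{\alpha,1},M_{\alpha,2},\dots$. Define $b_{\alpha,i}\in\ell_\infty(B)$ by

$$b_{\alpha,i}(y)=\sup\{|y(e_{\alpha n})|:n\in M_{\alpha,i}\}.$$

Then $0\le b_{\alpha,i}\le1$, and (8) gives

$$\lim_{k\to\infty}\Big\|\frac1k\sum_{i=1}^kb_{\alpha,i}\Big\|_\infty=0.\tag{10}$$

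Let $\mathcal A$ be the closed unital algebra generated by $E$ and these countably many functions. Identify it, as an ordered Banach algebra, with a space $C(L)$. Let $S$ be as above, and put $\mu_\alpha=S^*\delta_{y_\alpha}$. These measures on $L$ have norm at most $\lambda$. They satisfy $\int e\,d\mu_\alpha=y_\alpha(e)$ for $e\in E$, and $\mu_{\alpha n}\to\mu_\alpha$ weak\* along $M_\alpha$. Put

$$V(\alpha)=\|\mu_\alpha\|-\sum_{\beta\preceq\alpha}|y_\alpha(e_\beta)|.$$

Let $\alpha$ be nonterminal, and let $\delta>0$. By (10), some $b=b_{\alpha,i}$ has $\int b\,d|\mu_\alpha|<\delta$. For $n\in M_{\alpha,i}$ we have $|e_{\alpha n}|\le b$ on $L$, so

$$\|\mu_{\alpha n}\|\ge|y_{\alpha n}(e_{\alpha n})|+\int(1-b)\,d|\mu_{\alpha n}|.$$

The last integral is the norm of $(1-b)\mu_{\alpha n}$. Since $b$ is continuous on $L$, its lower limit along $M_{\alpha,i}$ is at least $\int(1-b)\,d|\mu_\alpha|$, which exceeds $\|\mu_\alpha\|-\delta$. Also $y_{\alpha n}(e_\beta)\to y_\alpha(e_\beta)$ for $\beta\preceq\alpha$. Hence $V(\alpha n)>V(\alpha)-\delta$ for some $n$.

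Start from $V(\emptyset)\ge0$, and take $\delta=2^{-k}$ at the $k$-th step. After finitely many steps we reach a terminal node with $V>-1$. But (9) gives $V<-1$ at every terminal node, a contradiction. ∎

**THEOREM 2.** *Let $E$ be a separable Banach space.*

(i) *If $E$ has property* (U), *then every normalized weakly null sequence in $E$ has a subsequence which is either $\ell_1$-spreading or equivalent to the unit vector basis of $c_0$.*

(ii) *If $E$ has no $\ell_1$ spreading model, then $E$ has property* (U) *if and only if it is isomorphic to a subspace of $c_0$.*

**Proof.** Suppose that a normalized basic sequence $(x_i)$, with basis constant at most 2, satisfies the conclusion of Lemma 6. Then

$$\tfrac14\max|a_i|\le\Big\|\sum a_ix_i\Big\|\le(\lambda+1)\max|a_i|.\tag{11}$$

For (i), suppose that $(x_n)$ has no $\ell_1$-spreading subsequence. Pass to a subsequence with basis constant at most 2. Apply Lemma 6 to the tree $e_{(n_1,\dots,n_k)}=x_{n_1+\dots+n_k}$, whose branches are subsequences.

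For (ii), suppose that $E$ has (U) and has no $\ell_1$ spreading model. Then $E$ contains no copy of $\ell_1$. By Mazur's construction of basic sequences, any weakly null tree can be pruned, keeping infinitely many successors at each node, so that all branches have basis constant at most 2. Lemma 6 then gives a branch satisfying (11), and (K) embeds $E$ in $c_0$. The converse is the theorem of [11] quoted in Section 1. ∎

**REMARKS.** By (i), a space with (U) has no infinite-dimensional superreflexive subspace.

By Theorem 1, the hypothesis in (ii) cannot be replaced by the absence of $\ell_1$, by separability of the dual, or even by reflexivity.

## 4. An application

Let $\Omega$ be an open subset of a Banach space $X$. Let $f,h:\Omega\to C(J)$ be Fréchet-differentiable at $a$, with $h(a)=0$. As in [5], $f$ is *stationary at $a$ subject to $h=0$* if $f(x)-f(a)=o(\|x-a\|)$ as $x\to a$ in $h^{-1}(0)$.

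Call $a$ *regular* if $h'(a)$ has closed range and each $b\in\ker h'(a)$ is a limit of vectors $(x_n-a)/\tau_n$, with $h(x_n)=0$ and $\tau_n\downarrow0$. By Lyusternik's theorem, this holds if $h$ is continuously differentiable and takes its values in the range of $h'(a)$, that range being closed.

**THEOREM 3.** *For a separable Banach space $E$, the following are equivalent.*

(a) *$E$ has property* (U).

(b) *Whenever $a$ is regular, the range of $h'(a)$ is isomorphic to $E$, and $f$ is stationary at $a$ subject to $h=0$, there are signed measures $g(\cdot,s)$ on $J$, weak\*-continuous in $s\in J$, such that*

$$(f'(a)x)(s)=\int_J(h'(a)x)(z)\,dg(z,s)\qquad(x\in X,\ s\in J).\tag{12}$$

*Thus* (b) *holds when $E$ embeds in $T$. When $E$ has no $\ell_1$ spreading model,* (b) *holds exactly when $E$ embeds in $c_0$.*

**Proof.** Assume (a). Stationarity and regularity give $\ker h'(a)\subset\ker f'(a)$. By the open mapping theorem, $f'(a)=M_0\circ h'(a)$ for an operator $M_0$ on the range of $h'(a)$; this is [5, Lemma 1]. Extend $M_0$ to $M:C(J)\to C(J)$, and put $g(\cdot,s)=M^*\delta_s$.

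Assume (b). Let $Z\supset E$ be separable, and let $A:E\to C(J)$ be an operator. By the Banach–Mazur theorem we may suppose that $Z\subset C(J)$. Take

$$X=E\oplus\mathbb R,\qquad h(e,r)=e,\qquad f(e,r)=Ae,\qquad a=0.$$

The hypotheses of (b) hold. The measures in (12) are bounded in norm, by the uniform boundedness principle. They therefore define an operator $C(J)\to C(J)$, whose restriction to $Z$ extends $A$.

The last two assertions follow from Theorems 1 and 2. ∎

**REMARK.** Suppose that $X$ is a subspace of $T$, that $a$ is regular, and that $\ker h'(a)$ is complemented. Then the range of $h'(a)$ embeds in $T$. So (12) holds for every objective stationary at $a$ subject to $h=0$, however that range is placed in $C(J)$. On a separable infinite-dimensional Hilbert space, by contrast, (12) fails for some linear $f$ and $h$ satisfying the same regularity and stationarity conditions.

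## References

[1] D. Amir, "Projections onto continuous function spaces", *Proc. Amer. Math. Soc.* 15 (1964), 396–402.

[2] B. Beauzamy, "Banach–Saks properties and spreading models", *Math. Scand.* 44 (1979), 357–384.

[3] P.G. Casazza, W.B. Johnson and L. Tzafriri, "On Tsirelson's space", *Israel J. Math.* 47 (1984), 81–98.

[4] P.G. Casazza and T.J. Shura, *Tsirelson's space* (Lecture Notes in Mathematics 1363, Springer-Verlag, Berlin, 1989).

[5] B.D. Craven, "A generalization of Lagrange multipliers", *Bull. Austral. Math. Soc.* 3 (1970), 353–362.

[6] T. Figiel and W.B. Johnson, "A uniformly convex Banach space which contains no $\ell_p$", *Compositio Math.* 29 (1974), 179–190.

[7] W.B. Johnson and M. Zippin, "Extension of operators from weak\*-closed subspaces of $\ell_1$ into $C(K)$ spaces", *Studia Math.* 117 (1995), 43–55; arXiv:math/9412217.

[8] N.J. Kalton, "On subspaces of $c_0$ and extension of operators into $C(K)$-spaces", *Quart. J. Math.* 52 (2001), 313–328; arXiv:math/9911144.

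[9] N.J. Kalton, "Extension of linear operators and Lipschitz maps into $C(K)$-spaces", *New York J. Math.* 13 (2007), 317–381.

[10] N.J. Kalton, "Automorphisms of $C(K)$-spaces and extension of linear operators", *Illinois J. Math.* 52 (2008), 279–317.

[11] J. Lindenstrauss and A. Pełczyński, "Contributions to the theory of the classical Banach spaces", *J. Functional Analysis* 8 (1971), 225–249.

[12] D.M. Speegle, "Banach spaces failing the almost isometric universal extension property", *Proc. Amer. Math. Soc.* 126 (1998), 3633–3637.

[13] M. Zippin, "A global approach to certain operator extension problems", in Lecture Notes in Mathematics 1470 (Springer-Verlag, Berlin, 1991), 78–84.
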